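\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{defin}[thm]{\bf Definition}
\newtheorem{lemma}[thm]{\bf Lemma}
\newtheorem{coro}[thm]{\bf Corollary}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Uniform in time scaling limit]{Uniform in time scaling limit of a generalized contact process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{Keywords: generalized contact process, Kac potential, hydrodynamic limit, uniform in time estimates, invasion, oriented percolation}

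\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study for how long the hydrodynamic equations describe the generalized contact process of Chariker, De Masi, Lebowitz and Presutti. The process has states $0,\dots,k$, infection rate $\la$ and a smooth, translation invariant Kac potential of range $\ga^{-1}$. It starts from a product measure with a smooth profile. Suppose that the macroscopic solution converges uniformly to the active stationary state. For every $k$ and every $\la>k$ we prove that the densities follow this solution, with an error of order $\ga^{d/2}$ and Gaussian tails, up to time $\exp(c\ga^{-d})$. On a torus this time is optimal up to the value of $c$. On $\Z^d$ we prove the same bound for {\em all} times if $k\le2$ and $\la>k$, or if $k\ge3$ and $\la>2k-1$. In this range, for initial densities bounded away from zero, the assumption on the macroscopic solution is also necessary for convergence uniform in space and time. The main tool is a global stability estimate for the macroscopic equations. It also proves an invasion conjecture made by Chariker and Lebowitz for $k=2$.

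\section{Introduction}

A hydrodynamic limit is usually proved in a bounded macroscopic region and for a bounded time. Such a result leaves open whether the limiting equations predict the long time behavior of the particle system. The question is delicate when there are absorbing states. A finite system is eventually absorbed, while an infinite one keeps producing arbitrarily large regions in which the macroscopic description has failed.

We consider this question for the generalized contact process of \cite{CL,CDLP}, a model of integrate and fire neurons with discrete voltage. Each site carries a potential in $\{0,\dots,k\}$. Sites at level $k$ raise the potentials of the sites within a distance of order $\ga^{-1}$, at total rate at most $\la$, and are reset to $0$ at rate one. For $k=1$ this is the long range contact process \cite{BDS}. For $k\ge2$ the reset destroys the usual monotonicity, and the macroscopic equations have stable inactive states as well as, for $\la>k$, an active one.

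The macroscopic equations were derived in \cite{CDLP}, on a torus and for bounded times, by way of a process with a coarse grained kernel. Amorim, Jara and Xiang \cite{AJX} obtained the optimal $L^2$ rate of convergence and Gaussian fluctuations, again on a torus and for bounded times. Chariker and Lebowitz \cite{CL} solved the equations for spatially constant data. They proved linear stability of the active state for all $k$ and global stability on the torus for $k=1$. From numerical evidence for $k=2$ they conjectured that a large enough active region invades the whole space.

For other mean field systems, bounds uniform in time have been obtained from ergodic properties of the limit equation, see for instance \cite{DT,CH}. Near an equilibrium which is only locally stable one has confinement for exponentially long times, see \cite{LM} for neurons and \cite{CC} for diffusions. These works concern finitely many particles which all interact with each other.

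Our main result, Theorem \ref{T2}, concerns the process on $\Z^d$ with $k\le 2$ and $\la>k$, or $k\ge3$ and $\la>2k-1$. For smooth initial densities bounded away from zero, the hydrodynamic limit holds uniformly in space and over the whole time axis if and only if the macroscopic solution converges uniformly to the active state. The error is then of order $\ga^{d/2}$ at all times, with Gaussian tails. The proof rests on a global estimate for the macroscopic equations, Theorem \ref{T3}, which contains the conjecture of \cite{CL}. For $k\ge3$ and $k<\la\le 2k-1$ we do not reach all times. There, as for every $\la>k$, Theorem \ref{T1} gives the same bound for these solutions up to time $\exp(c\ga^{-d})$.

The paper is arranged as follows. Section \ref{s2} defines the model and Section \ref{s3} states the results. Section \ref{s4} treats the macroscopic equations. Sections \ref{s5} and \ref{s6} prove the limit for exponentially long times, and Sections \ref{s7} and \ref{s8} for all times. Section \ref{s9} deals with stationary measures and fluctuations. Two analytic lemmas are proved in the Appendix.

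\section{The model}\label{s2}

{\bf The regions.}
The macroscopic region $\Om$ is either $\R^d$ or a torus of integer side $L$. We take $\ga^{-1}$ to be an integer and set $N=\ga^{-d}$. The microscopic region is $\Om_\ga=\ga^{-1}\Om\cap\Z^d$. Functions and configurations on a torus are identified with their periodic extensions. On $\R^d$ and $\R^{k+1}$, $|\cdot|$ is the $\ell^1$ norm.

\medskip
{\bf The Kac potential.}
Let $J$ be a smooth, even probability density on $\R^d$ supported in $\{|r|\le R\}$. We put $J_\ga(x,y)=a_\ga\ga^dJ(\ga(x-y))$, with $a_\ga$ chosen so that $\sum_{y\in\Z^d}J_\ga(x,y)=1$.

\medskip
{\bf The time evolution.}
The potential at $x$ at time $t$ is $U_t(x)\in\{0,\dots,k\}$. Each site $x\in\Om_\ga$ has a recovery clock of rate $1$ and, for each $y\in\Z^d$, an infection clock of rate $\la J_\ga(x,y)$. These are independent Poisson processes. When the recovery clock rings and $U(x)=k$, the potential at $x$ becomes $0$. When the infection clock labelled $y$ rings, $U(x)$ increases by one provided that $U(x)<k$ and $U(y)=k$. Our $\la$ is the $\la^*$ of \cite{CDLP} and the $k\la$ of \cite{CL}. We assume $\la>k$ unless otherwise stated.

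\begin{defin}\label{init}{\bf The initial condition.}
A profile is a measurable map from $\Om$ to the probability vectors on $\{0,\dots,k\}$. At time $0$ the potentials are independent and $P[U_0(x)=i]=\rho_0(\ga x,i)$, where $\rho_0$ is a profile with bounded continuous derivatives up to order $d+1$.
\end{defin}

{\bf The macroscopic equations.}
Let $e_0,\dots,e_k$ be the basis of $\R^{k+1}$. Define two matrices by
\[
Ae_i=e_{i+1}-e_i,\quad Be_i=0\quad(i<k),\qquad Ae_k=0,\quad Be_k=e_0-e_k .
\]
The equations of \cite{CL,CDLP} for the vector $\rho_t(r)=(\rho_t(r,i))_{0\le i\le k}$ are
\begin{equation}\label{macro}
\partial_t\rho_t=\la w_tA\rho_t+B\rho_t,\qquad w_t=J*f_t,\qquad f_t=\rho_t(\cdot,k).
\end{equation}
This is an ordinary differential equation in the space of bounded measurable functions, and it preserves the set of profiles. The active stationary state, called sustaining in \cite{CL}, is
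\[
\bar\rho=(1/\la,\dots,1/\la,p),\qquad p=1-k/\la .
\]

\begin{defin}
The profile $\rho_0$ is {\em sustaining} if $\sup_r|\rho_t(r)-\bar\rho|\to0$ as $t\to\infty$.
\end{defin}

All profiles uniformly close to $\bar\rho$ are sustaining, see the remark after Lemma \ref{linear}. Already for $k=2$ there are strictly positive constant profiles which are not \cite[Section 4]{CL}.

\section{Main results}\label{s3}

For a finite nonempty set $\La\subset\Om_\ga$ let
\[
v_{\La,t}=\frac1{|\La|}\sum_{x\in\La}e_{U_t(x)},\qquad \rho_{\La,t}=\frac1{|\La|}\sum_{x\in\La}\rho_t(\ga x).
\]
We denote by $\pi_\xi$ the partition of $\R^d$ into the cubes $\xi(z+[0,1)^d)$, $z\in\Z^d$. For $D\in\pi_\xi$, $v_{D,t}$ stands for $v_{\La,t}$ with $\La=\{x:\ga x\in D\}$. Positive constants $c,C$ may change from line to line. They never depend on $\ga$, $t$, $\La$ or the position in space. The estimate we are after is
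\begin{equation}\label{goal}
P\big[\,|v_{\La,t}-\rho_{\La,t}|\ge a\,\big]\le C\exp\big\{-c\,a^2\min(|\La|,N)\big\}\qquad\text{for all $\La$ and all $a>0$.}
\end{equation}
For a macroscopic cube it gives an error of order $\ga^{d/2}$. This is the size of the fluctuations at time $0$, and also at large times, see Theorem \ref{T4}.

\begin{thm}\label{T1}
Let $k\ge1$ and $\la>k$, let $\Om$ be a torus or $\R^d$, and let $\rho_0$ be sustaining. There are $c,C$ such that, for $\ga$ small, \eqref{goal} holds at every time $t\le e^{cN}$. If $\Om$ is a torus, there is $C'$ such that, with probability tending to $1$ as $\ga\to0$, no site has potential $k$ after time $e^{C'N}$.
\end{thm}

The next two theorems require
\begin{equation}\label{H}
\la>2k-1,\qquad\text{or}\qquad k=2\ \text{ and }\ \la>2 .
\end{equation}
For $k\le2$ this is the whole range in which $\bar\rho$ is active.

\begin{thm}\label{T2}
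Let $\Om=\R^d$ and assume \eqref{H}.
\begin{itemize}
\item[(a)] If $\rho_0$ is sustaining, there are $c,C$ such that, for $\ga$ small, \eqref{goal} holds at every time $t\ge0$.
\item[(b)] Let $\inf_{r,i}\rho_0(r,i)>0$, with $\rho_0$ sustaining or not. There are $c,C$ and, for each small $\ga$, a time $t_\ga<\infty$ such that \eqref{goal} holds for all $t\ge t_\ga$ with $\bar\rho$ in place of $\rho_{\La,t}$.
\item[(c)] Let $\inf_{r,i}\rho_0(r,i)>0$. Then $\rho_0$ is sustaining if and only if
\begin{equation}\label{unif}
\lim_{\ga\to0}\ \sup_{t\ge0}\ \sup_{D\in\pi_\xi}E\Big|v_{D,t}-\xi^{-d}\int_D\rho_t(r)\,dr\Big|=0\qquad\text{for every }\xi>0.
\end{equation}
\end{itemize}
\end{thm}

We write $\cB_\ell=[-\ell,\ell)^d$. In the next theorem $J$ need only be bounded, rather than smooth, and $\rho_0$ is an arbitrary profile.

\begin{thm}\label{T3}
Assume \eqref{H}. Let $m=1$ if $\la>2k-1$ and $m=2$ otherwise. There are $\alpha,c,C>0$, independent of $\rho_0$, such that, with $\phi(r)=e^{-\alpha|r|}$,
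\begin{equation}\label{global}
\int_{\R^d}\phi\,|\rho_t-\bar\rho|^m\le C\exp\Big\{-c\int_0^tds\int_{\R^d}\phi\, w_s\Big\}\int_{\R^d}\phi\,|\rho_0-\bar\rho|^m .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] For each small enough $\eps>0$ there is an integer $\ell\ge1$ such that, if $|\rho_0-\bar\rho|\le\eps$ on $\cB_\ell$, then
\begin{equation}\label{invasion}
|\rho_t(r)-\bar\rho|+|w_t(r)-p|\le C\eps\,e^{\alpha|r|-ct},\qquad r\in\R^d,\ t\ge0.
\end{equation}
\item[(b)] A profile of period $L$ is sustaining if and only if $\int_0^\infty dt\int_{[0,L]^d}f_t=\infty$.
\end{itemize}
\end{thm}

The conjecture in \cite[Section 7]{CL} is that, for $k=2$ and $d=1$, the solution which starts from $\bar\rho$ on a long interval and from $e_0$ elsewhere converges pointwise to $\bar\rho$. Part (a) proves this in every dimension, for arbitrary data outside the box, and with a positive speed of invasion.

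\medskip
\centerline{Sketch of the proofs}
\nopagebreak
\smallskip

We measure the error in local Sobolev norms of negative order, a familiar tool for mean field fluctuations \cite{FM}. Linear stability of $\bar\rho$ gives \eqref{goal} as long as the microscopic infection rate is close to $\la p$ with overwhelming probability. Up to time $e^{cN}$ this closeness follows from linear stability itself and a union bound, on the same principle as in \cite{CC}.

At later times large inactive regions appear everywhere, and we must show that they are filled in again. We use the comparison with oriented percolation of Durrett and Neuhauser \cite{DN}, see also \cite{D}. The input it needs is \eqref{invasion}, which we have to prove without a comparison principle. In \cite{CL} a time change makes the spatially constant equation linear. We make a different time change at each point. This turns \eqref{macro} into a linear equation with a source, see \eqref{key}. By the symmetry of $J$, the total source is bounded by a multiple of the total response, however far the solution is from $\bar\rho$. A coupling shows that the multiple is less than $1$ if $\la>2k-1$. For $k=2$ a Lyapunov function covers all $\la>2$.

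\section{Proof of Theorem \ref{T3}}\label{s4}

Let $\cZ$ be the space of vectors in $\R^{k+1}$ with zero sum, and set
\[
u_t=\rho_t-\bar\rho\in\cZ,\qquad q_t=f_t-p,\qquad b=e_k-e_0,\qquad Q=\la pA+B .
\]
The matrix $Q$ is the transposed generator of the chain which goes from $i<k$ to $i+1$ at rate $\la p=\la-k$, and from $k$ to $0$ at rate $1$. Hence $e^{tQ}$ decays exponentially on $\cZ$. Since $\la A\bar\rho=b$, $B\rho=-fb$ and $Q\bar\rho=0$,
\begin{equation}\label{two}
\partial_tu=\la wAu+(w-f)b=Qu+\la(w-p)A\rho .
\end{equation}
By the last expression, $\rho_0$ is sustaining as soon as $w_t\to p$ uniformly. Inserting $p(w-f)=f\,(J*q)-wq$ and $Bu=-qb$ in the middle expression, we get
\begin{equation}\label{key}
\partial_tu=\frac wp\,Qu+\frac fp\,(J*q)\,b .
\end{equation}

\begin{lemma}\label{coupling}
Let $h(t)$ be the $k$-th component of $e^{tQ}b$. Then
\[
\theta:=\int_0^\infty|h(t)|\,dt\le\frac k{\la-k+1}.
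\]
In particular $\theta<1$ if $\la>2k-1$.
\end{lemma}

\noindent{\bf Proof.}
Run two copies of the chain, one from $k$ and one from $0$. Let them jump together when both are below $k$ or both are at $k$, and independently otherwise. Then $|h(t)|$ is at most the probability that exactly one copy is at $k$ at time $t$.

Let $n\in\{0,\dots,k\}$ be the absolute difference of the two states. It changes only while exactly one copy is at $k$. It then goes to $n-1$ at rate $\la-k$ and to $k-n$ at rate $1$. During these periods the nonnegative function $g(n)=n(\la-n)$ has drift
\[
(\la-k)(2n-1-\la)+(\la-k)(k-2n)=-(\la-k)(\la-k+1).
\]
Initially $g=k(\la-k)$. By Dynkin's formula the expected total length of these periods is at most $k/(\la-k+1)$.\qed

\medskip
For a bounded function $g$ let
\[
\cD(g)=\iint\phi(r)J(r-r')\,|g(r)-g(r')|\,dr\,dr' .
\]
We will often use that $\phi(r')\le e^{\alpha R}\phi(r)$ when $J(r-r')>0$.

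\begin{lemma}\label{pair}
For $m\in\{1,2\}$ we have $\cD(|q|^m)\le C\int\phi\,w|q|^m$, with $C$ independent of $\alpha\in(0,1]$.
\end{lemma}

\noindent{\bf Proof.}
Let primes denote values at $r'$. We claim that
\[
\big||q|^m-|q'|^m\big|\le C\big(f'|q|^m+f|q'|^m\big).
\]
We may assume $f\le f'$. The claim is clear if $f\ge p/2$. Otherwise $|q|\ge p/2$, and the left side is at most $2(f'-f)\le2(2/p)^mf'|q|^m$. Now integrate against $\phi(r)J(r-r')$ and use that $J$ is even.\qed

\begin{lemma}\label{diss}
Assume \eqref{H}. If $\alpha$ is small enough, then for all $t\ge0$
\begin{equation}\label{dissip}
\int\phi|u_t|^m+\int_0^tds\int\phi\,w_s|u_s|^m\le C\int\phi|u_0|^m .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} {\em The case $\la>2k-1$.}
Fix $r$ and let $\sigma_t=p^{-1}\int_0^tw_s(r)ds$. By \eqref{key}, at the point $r$,
\begin{equation}\label{clock}
u_t=e^{\sigma_tQ}u_0+\frac1p\int_0^te^{(\sigma_t-\sigma_s)Q}b\;f_s\,(J*q_s)\,ds .
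\end{equation}
Take the absolute value of the $k$-th component and integrate it against $w_t\,dt=p\,d\sigma_t$. This gives
\begin{equation}\label{gain}
\int_0^tw_s|q_s|\,ds\le C|u_0|+\theta\int_0^tf_s\,(J*|q_s|)\,ds .
\end{equation}
In the same way, using all the components of \eqref{clock},
\begin{equation}\label{gain2}
|u_t|+\int_0^tw_s|u_s|\,ds\le C|u_0|+C\int_0^tf_s\,(J*|q_s|)\,ds .
\end{equation}
Since $J$ is even,
\begin{equation}\label{sym}
\int\phi f\,(J*|q|)=\int|q|\;J*(\phi f)\le e^{\alpha R}\int\phi\,w|q| .
\end{equation}
Choose $\alpha$ with $\theta e^{\alpha R}<1$. Integrating \eqref{gain} against $\phi$ gives $\int_0^t\int\phi w_s|q_s|\le C\int\phi|u_0|$. Then \eqref{gain2} and \eqref{sym} give \eqref{dissip}.

\medskip
{\em The case $k=2$.}
Write $u=(-q-y,\,y,\,q)$. By \eqref{two},
\[
\partial_tq=\la wy+w-f,\qquad\partial_ty=-\la w(q+2y).
\]
Let $\Gamma(r)=\int J(r-r')(f(r')-f(r))^2dr'$. Then $2q(w-f)=J*q^2-q^2-\Gamma$, so
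\begin{equation}\label{e1}
\partial_t(q^2+y^2)=J*q^2-q^2-\Gamma-4\la wy^2 .
\end{equation}
This is the analogue of the $L^2$ identity of \cite{CL} for $k=1$. To obtain a term $-wq^2$ we add a correction. We have
\[
\partial_t\big[(f^2-p^2)y\big]=2\la fwy^2+2fy(w-f)-\la(f+p)\,w\,(q^2+2qy).
\]
Now $q^2+2qy\ge q^2/2-2y^2$. Since $w,|y|\le1$ and $(w-f)^2\le\Gamma$, we also have
\[
|fy(w-f)|\le w|y||w-f|+|y|(w-f)^2\le\tfrac12wy^2+\tfrac32\Gamma .
\]
Therefore
\begin{equation}\label{e2}
\partial_t\big[(f^2-p^2)y\big]\le-\tfrac12\la p\,wq^2+7\la wy^2+3\Gamma .
\end{equation}
Put $\Psi=q^2+y^2+\frac14(f^2-p^2)y$. As $|f^2-p^2|\le2|q|$, $\Psi$ lies between $\frac34(q^2+y^2)$ and $\frac54(q^2+y^2)$. By \eqref{e1} and \eqref{e2},
\[
\partial_t\Psi\le J*q^2-q^2-c\,w|u|^2 .
\]
Finally, by symmetry and Lemma \ref{pair},
\[
\int\phi\,(J*q^2-q^2)=\frac12\iint J(r-r')\big(\phi(r)-\phi(r')\big)\big(q^2(r')-q^2(r)\big)\le C\alpha\int\phi\,wq^2 .
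\]
For $\alpha$ small this term is absorbed, and \eqref{dissip} follows.\qed

\medskip
From now on $\alpha$ is fixed. The following Poincar\'e inequality is proved in the Appendix.

\begin{lemma}\label{poinc}
For each bounded $g\ge0$ there is a number $\bar g\ge0$ with $\int\phi|g-\bar g|\le C\cD(g)$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{T3}.}
Set $F=\int\phi w$ and $\cE=\int\phi|u|^m$. We first show that
\begin{equation}\label{coerc}
F\,\cE\le C\int\phi\,w|u|^m .
\end{equation}
Let $g=|q|^m$. By Lemmas \ref{pair} and \ref{poinc}, $\int\phi|g-\bar g|\le C\int\phi wg$. Since $w\le 1$,
\[
F\bar g\le\int\phi wg+\int\phi|g-\bar g|\le C\int\phi wg .
\]
As $F\le\int\phi$, it follows that $F\int\phi g\le C\int\phi wg$. Next, $p|u|\le w|u|+2J*|q|$, whence $|u|^m\le C(w|u|^m+J*g)$. Integrating against $F\phi$ gives \eqref{coerc}.

Apply \eqref{dissip} from an arbitrary initial time. For $s\le t$ we get $\cE(t)\le C\cE(s)$ and $\int_s^tF\cE\le C\cE(s)$. Consequently $\cE(t)\int_s^tF\le C_0\cE(s)$ for some $C_0$. Thus $\cE$ is at least halved whenever $\int_0^tF$ grows by $2C_0$, which proves \eqref{global}.

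(a) Choose $\ell$ so that $e^{-\alpha\ell}\le\eps$ and $\int_{\R^d\setminus\cB_\ell}\phi\le\eps^m$. Then $\cE(t)\le C\cE(0)\le C\eps^m$ for all $t$. So $F(t)\ge p\int\phi-C\eps\ge\frac p2\int\phi$ if $\eps$ is small, and \eqref{global} gives $\cE(t)\le C\eps^me^{-ct}$. The bound on $w_t$ follows from
\begin{equation}\label{point}
|w_t(r)-p|^m\le(J*|q_t|^m)(r)\le Ce^{\alpha|r|}\cE(t).
\end{equation}
The bound on $\rho_t$ then follows from the last expression in \eqref{two}, because $|u_0(r)|\le2\eps e^{\alpha|r|}$.

(b) By periodicity $F(t)\ge c\int_{[0,L]^d}f_t$, with the same $c$ for all translates of $\rho_0$. If the time integral diverges, \eqref{global} and \eqref{point}, applied to the translates, give $w_t\to p$ uniformly. The converse is clear.\qed

\section{Probability estimates}\label{s5}

This section and the next use only $\la>k$. We write $\|Y\|_{L^n}=(E|Y|^n)^{1/n}$, and constants do not depend on $n$.

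\medskip
{\bf Bernstein's inequality.}
If a real martingale starts at $0$ and its jumps and predictable bracket are bounded by $\kappa/N$, then
\[
P[\sup_t|M_t|\ge a]\le2\exp\{-a^2N/(2\kappa(1+a))\}.
\]
Hence $\|\sup_t|M_t|\,\|_{L^n}\le C\sqrt{n/N}$ for $2\le n\le N$. For a variable $Y$ bounded by a constant, such a moment bound extends to all $n\ge2$ and implies $P[|Y|\ge a]\le Ce^{-ca^2N}$.

\medskip
{\bf Local norms.}
Fix $\chi\in C_c^\infty((-1,1)^d)$ whose translates $\chi_z=\chi(\cdot-z)$, $z\in\Z^d$, sum to $1$. Let $\Delta_z=z+[-1,1]^d$. For a scalar or vector valued measure $\nu$ on $\R^d$, possibly random, define
\[
\|\nu\|_z=\|\chi_z\nu\|_{H^{-d-1}},\qquad\|\nu\|_z^+=\sum_{|z'-z|\le R+2d}\|\nu\|_{z'},\qquad\tn{\nu}_n=\sup_z\big\|\,\|\nu\|_z\big\|_{L^n}.
\]
A function $g$ is identified with the measure $g\,dr$. By duality, and since $H^{d+1}$ embeds in $C^1_b$,
\begin{equation}\label{norms}
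\|\nu\|_z\le C|\nu|(\Delta_z),\qquad\|g\nu\|_z\le C\|g\|_{C^{d+1}(\Delta_z)}\|\nu\|_z,\qquad\|J*\nu\|_{C^{d+1}(\Delta_z)}\le C\|\nu\|_z^+ .
\end{equation}

The linearization of \eqref{macro} at $\bar\rho$ is $\cL\nu=Q\nu+(J*\nu(k))\,b$. Its Fourier modes were shown to be stable in \cite[Section 5]{CL}. We need the following version, proved in the Appendix.

\begin{lemma}\label{linear}
On $\cZ$-valued measures $e^{t\cL}$ is the convolution with a matrix valued measure $\mathcal K_t$, and $\int e^{2\beta|r|}|\mathcal K_t|(dr)\le Ce^{-ct}$ for some $\beta>0$. Consequently
\begin{equation}\label{semi}
\|e^{t\cL}\nu\|_z\le Ce^{-ct}\sum_{z'}e^{-2\beta|z-z'|}\|\nu\|_{z'} .
\end{equation}
\end{lemma}

Since $\partial_tu=\cL u+\la(J*q)Au$, where the last term is quadratic, the lemma also shows that $\bar\rho$ is locally exponentially stable in the supremum norm.

\medskip
{\bf The equation for the error.}
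Define
\[
\mu_t=\frac1N\sum_{x\in\Z^d}e_{U_t(x)}\delta_{\ga x},\qquad W_t=J*\mu_t(k),\qquad\zeta=\frac1N\sum_{x\in\Z^d}\delta_{\ga x}-dr,\qquad X_t=\mu_t-\zeta e_0 .
\]
The infection rate at $x$ is $\la a_\ga W_t(\ga x)$. Each derivative of $W_t$ is bounded by a deterministic constant. By Poisson summation, $\|\zeta\|_z+|a_\ga-1|\le C\ga^{d+1}\le C/N$. Dynkin's formula reads
\[
d\mu_t=(\la a_\ga W_tA+B)\mu_t\,dt+dM_t,
\]
where $M$ is a martingale with values in the $\cZ$-valued measures.

Let $\rho$ be any solution of \eqref{macro} and put $\nu_t=X_t-\rho_t$. This measure is $\cZ$-valued, $\|\nu_t\|_z\le C$, and $W_t-w_t=J*\nu_t(k)$. Using $Be_0=0$ and $\la A\bar\rho=b$ we find
\begin{equation}\label{err}
d\nu_t=(\cL\nu_t+\mathcal N_t+\mathcal R_t)\,dt+dM_t,\qquad\mathcal N=\la(W-p)A\nu+\la(W-w)Au,
\end{equation}
with $\mathcal R=\la W[(a_\ga-1)A\mu+\zeta Ae_0]$. By \eqref{norms},
\begin{equation}\label{NR}
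\|\mathcal R\|_z\le\frac CN,\qquad\|\mathcal N\|_z\le C\Big(\|W-p\|_{C^{d+1}(\Delta_z)}+\sup_r|u|\Big)\|\nu\|_z^+ .
\end{equation}
In particular the drift in \eqref{err} has norm at most $C(\|\nu\|_z^++1/N)$.

Let $M_z^*(t)=\sup_{0\le s\le1}\|M_{t+s}-M_t\|_z$. By \eqref{err}, $M^*_z(t)$ is bounded by a deterministic constant.

\begin{lemma}\label{finite}
For any initial configuration and all $n\ge2$, $\|M_z^*(t)\|_{L^n}\le C\sqrt{n/N}$. If $\rho_0$ is the profile of the initial law, then for each $T$ we have $\sup_{t\le T}\tn{\nu_t}_n\le C_T\sqrt{n/N}$.
\end{lemma}

\noindent{\bf Proof.}
Up to equivalence of norms,
\[
\|\nu\|_z^2=\int(1+|\omega|^2)^{-d-1}\,|\langle\nu,\chi_ze^{-i\omega\cdot r}\rangle|^2\,d\omega .
\]
For each $\omega$, the martingale $\langle M_{t+s}-M_t,\chi_ze^{-i\omega\cdot r}\rangle$ has jumps of size at most $C/N$, which occur at total rate at most $CN$. Bernstein's inequality and Minkowski's inequality in $L^{n/2}$ give the first claim.

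The same argument applies to $\mu_0-E\mu_0$, a sum of independent terms. Since $\nu_0=\mu_0-E\mu_0+(\rho_0-e_0)\zeta$, we get $\tn{\nu_0}_n\le C\sqrt{n/N}$. Now apply Gronwall's lemma to \eqref{err}.\qed

\medskip
For long times we use Duhamel's formula from a time $t_1$:
\begin{equation}\label{duh}
\nu_t=e^{(t-t_1)\cL}\nu_{t_1}+\int_{t_1}^te^{(t-s)\cL}(\mathcal N_s+\mathcal R_s)\,ds+Z_t,\qquad Z_t=\int_{t_1}^te^{(t-s)\cL}dM_s .
\end{equation}
Cut $[t_1,t]$ at the times $t_1+j$, $j\in\mathbb N$. On each piece $[s_1,s_2]$ we have
\[
\int_{s_1}^{s_2}e^{(t-s)\cL}dM_s=e^{(t-s_2)\cL}(M_{s_2}-M_{s_1})+\int_{s_1}^{s_2}e^{(t-s)\cL}\cL(M_s-M_{s_1})\,ds .
\]
So \eqref{semi} gives the pathwise bound
\begin{equation}\label{Z}
\|Z_t\|_z\le C\sum_{0\le j\le t-t_1}\sum_{z'}e^{-c(t-t_1-j)-2\beta|z-z'|}M^*_{z'}(t_1+j).
\end{equation}

\begin{lemma}\label{rate}
There is $\eps_1>0$, depending only on $d,k,\la,J$, with the following property. Suppose that for all $t\in[t_1,t_2)$, where $t_2\le\infty$,
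\begin{equation}\label{conf}
\sup_r|u_t(r)|\le\eps_1,\qquad\sup_zP\Big[\sup_{\Delta_z}|W_t-p|>\eps_1\Big]\le C_1e^{-c_1N}.
\end{equation}
Then, for these $t$ and all $n\ge2$,
\[
\tn{\nu_t}_n\le Ce^{-c(t-t_1)}\tn{\nu_{t_1}}_n+C\sqrt{n/N},
\]
with $c,C$ independent of $t_1$ and $t_2$.
\end{lemma}

\noindent{\bf Proof.}
Let $\eps_2=\eps_1^{1/(d+2)}$. As $W$ is bounded in $C^{d+2}$, interpolation shows that $\sup_{\Delta_z}|W-p|\le\eps_1$ implies $\|W-p\|_{C^{d+1}(\Delta_z)}\le C\eps_2$. By \eqref{NR} and \eqref{conf},
\[
\tn{\mathcal N_s}_n\le C\eps_2\tn{\nu_s}_n+C(C_1e^{-c_1N})^{1/n}.
\]
The last term is at most a constant times $\sqrt{n/N}$. By \eqref{Z} and Lemma \ref{finite}, so is $\tn{Z_t}_n$. Thus \eqref{duh} and \eqref{semi} give
\[
\tn{\nu_t}_n\le Ce^{-c(t-t_1)}\tn{\nu_{t_1}}_n+C\sqrt{n/N}+C_2\eps_2\int_{t_1}^te^{-c(t-s)}\tn{\nu_s}_n\,ds,
\]
where $c$ and $C_2$ depend only on $d,k,\la,J$. Choose $\eps_1$ so that $C_2\eps_2\le c/2$ and use Gronwall's lemma.\qed

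\begin{lemma}\label{dens}
Let $\rho_0$ be sustaining, and suppose that $\tn{\nu_s}_n\le C\sqrt{n/N}$ for all $s\in[t_0,t]$ and $n\ge2$. Then \eqref{goal} holds at time $t$ in each of the following cases:
\begin{itemize}
\item[(i)] $t_0=0$ and $\rho_0$ is the profile of the initial law;
\item[(ii)] $t\ge t_0+N$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
The vector $\eta_s(x)=e_{U_s(x)}-\rho_s(\ga x)\in\cZ$ satisfies
\[
d\eta_s(x)=\big(\la w_s(\ga x)A+B\big)\eta_s(x)\,ds+\la(a_\ga W_s-w_s)(\ga x)\,Ae_{U_s(x)}\,ds+dM^x_s .
\]
The martingales $M^x$, $x\in\Om_\ga$, have bounded jumps, bounded jump rates and no common jumps. The matrices $\la w_s(\ga x)A+B$ are deterministic and converge to $Q$ uniformly in $x$. Hence their propagators $\Phi_x(t,s)$ have norm at most $Ce^{-c(t-s)}$ on $\cZ$.

Solve the equation from time $t_0$ and average over $x\in\La$. Let $2\le n\le|\La|$. By \eqref{norms} and the hypothesis, the second term contributes at most $C\sqrt{n/N}$ in $L^n$. The third contributes the final value of the martingale
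\[
\tau\mapsto\frac1{|\La|}\sum_{x\in\La}\int_{t_0}^\tau\Phi_x(t,s)\,dM^x_s,\qquad t_0\le\tau\le t .
\]
Its jumps and bracket are at most $C/|\La|$, so its $L^n$ norm is at most $C\sqrt{n/|\La|}$. There remains $|\La|^{-1}\sum_x\Phi_x(t,t_0)\eta_{t_0}(x)$. In case (i) this is an average of independent, bounded, centered vectors and obeys the same bound. In case (ii) it is at most $Ce^{-cN}$. Since $|v_{\La,t}-\rho_{\La,t}|\le2$, these moment bounds imply \eqref{goal}.\qed

\section{Proof of Theorem \ref{T1}}\label{s6}

By Lemmas \ref{finite}, \ref{rate} and \ref{dens}, it suffices to prove \eqref{conf} for $t_1\le t\le e^{cN}$, with $t_1$ independent of $\ga$. We treat $\Delta_0$. The constants are the same for its translates.

Let $\eps>0$ be small and $V$ large, both to be fixed below. Choose $t_1$ so that $\sup_r|u_t|\le\eps^2$ for $t\ge t_1$. Let $H=e^{\kappa N}$ and
\[
\cG=\big\{\|\nu_{t_1}\|_z\le\eps^2\ \text{ and }\ M_z^*(t_1+j)\le\eps^2\ \text{ for all }|z|\le H,\ 0\le j\le H\big\}.
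\]
By Lemma \ref{finite} and a union bound, $P[\cG^c]\le Ce^{-cN}$ if $\kappa>0$ is small, depending on $\eps$. Put
\[
y_t=X_{t_1+t}-\bar\rho,\qquad\psi(z,t)=\exp\{\beta(|z|+V(t+1)-H)\}.
\]
We claim that on $\cG$
\begin{equation}\label{barrier}
\|y_t\|_z\le\eps+\psi(z,t)\qquad\text{for all $z$ and all $t<H$.}
\end{equation}

In the proof of the claim, constants depend only on $d,k,\la,J$. On $\cG$, for every $z\in\Z^d$ and $j\le H$, both $\|y_0\|_z$ and $M^*_z(t_1+j)$ are at most $C(\eps^2+e^{\beta(|z|-H)})$. We use \eqref{duh} with the solution $\rho\equiv\bar\rho$. By \eqref{norms} and \eqref{NR}, the nonlinear term then has norm at most $C(\|y_s\|_z^+)^2$. If \eqref{barrier} holds at all times $s<t$, this is at most
\[
C\min\{1,\eps+\psi(z,s)\}^2\le C(\eps^2+\psi(z,s)).
\]
Note that $\sum_{z'}e^{-2\beta|z-z'|}\psi(z',s)\le C\psi(z,s)$ and $\int_0^t\psi(z,s)ds\le\psi(z,t)/(\beta V)$. Hence \eqref{duh}, \eqref{semi} and \eqref{Z} give
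\[
\|y_t\|_z\le C\Big(\eps^2+\frac1N\Big)+C\Big(e^{-\beta V}+\frac1V\Big)\psi(z,t)\le\frac12\big(\eps+\psi(z,t)\big),
\]
provided that $V$ is large, $\eps$ is small and $N$ is large. Since $\|y_t\|_z\le C$, for $V$ large \eqref{barrier} can fail only at the finitely many $z$ with $|z|\le H$. The paths are right continuous. The last bound, applied at the infimum of the times at which \eqref{barrier} fails, therefore gives a contradiction. This proves the claim.

For $t\le H/(2V)$ and $N$ large, \eqref{barrier} yields $\sup_{\Delta_0}|W_{t_1+t}-p|\le C\|y_t\|_0^+\le C\eps$ on $\cG$. Taking $\eps$ small gives \eqref{conf}.

Finally let $\Om$ be a torus. In a unit time interval, with probability $[e^{-\la}(1-e^{-1})]^{L^dN}$, every recovery clock rings and no infection clock does. After such an interval no site has potential $k$, and this remains so forever. Disjoint intervals are independent, which gives the last assertion.\qed

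\section{Time discretization and the local process}\label{s7}

Here $\Om=\R^d$ and \eqref{H} holds. We fix $\eps\le\eps_1$ and $\ell$ as in Theorem \ref{T3}(a), with $\eps$ so small that the right side of \eqref{invasion} is at most $\eps_1/2$ on $\Delta_0$. We use a time step $T$ and a partition $\pi_\xi$ with $\xi^{-1}$ an integer. A site $x$ is said to lie in a subset of $\R^d$ if $\ga x$ does. Let $\mathsf e=(1,0,\dots,0)\in\Z^d$.

\begin{defin}
A point $z\in\Z^d$ is {\em good} at time $t$ if $|v_{D,t}-\bar\rho|\le\eps$ for all $D\in\pi_\xi$ contained in $z+\cB_\ell$.
\end{defin}

\begin{lemma}\label{block}
There are $T,\xi,K,c,C$ such that the following holds for $\ga$ small. For every initial configuration and every $z$ there is an event $\cG_z$, of probability at least $1-Ce^{-cN}$, which depends only on that configuration and on the clocks of the sites in $z+\cB_K$ during $[0,T]$. If $z$ is good at time $0$ and $\cG_z$ occurs, then
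\begin{itemize}
\item[(i)] $|W_t-p|\le\eps_1$ on $\Delta_z$ for all $t\le T$;
\item[(ii)] $z$ and $z+\mathsf e$ are good at time $T$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Take $z=0$. The {\em local process} $\hat U$ starts from $U_0$ and uses only the clocks of the sites in $\cB_K$. All other potentials are frozen. Quantities referring to $\hat U$ carry a hat.

To compare $U$ and $\hat U$, mark at time $0$ all sites outside $\cB_K$. Afterwards, mark $x$ when one of its infection clocks rings and the label $y$ of that clock is already marked. At unmarked sites $U_t=\hat U_t$. Let $Y_D(t)$ be the fraction of marked sites in $D$.

Given $\delta>0$, let $\cG_0$ be the event that, throughout $[0,T]$,
\begin{itemize}
\item $\|\hat M_t\|_{z'}\le\delta$ whenever $\Delta_{z'}\subset\cB_K$;
\item the martingale parts of $\hat v_{D,t}$ and $Y_D(t)$ are bounded by $\delta$ for all $D\in\pi_\xi$ in $\cB_K$.
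\end{itemize}
This event has the required dependence. The number of conditions does not depend on $\ga$. By Bernstein's inequality and the proof of Lemma \ref{finite}, $P[\cG_0^c]\le Ce^{-cN}$ for any fixed $T,\xi,K,\delta$, uniformly in $U_0$. From now on we work on $\cG_0$, and constants do not depend on $\xi,K,\delta$.

\medskip
{\em The local process follows the macroscopic equation.}
Let $\rho$ solve \eqref{macro} with $\rho_0=v_{D,0}$ on each $D\in\pi_\xi$, and let $\hat\nu=\hat X-\rho$. Each cube contains $N\xi^d(1+O(\ga/\xi))$ sites, and the unit ball of $H^{d+1}$ is bounded in $C^1$. So $\|\hat\nu_0\|_{z'}\le C(\xi+\ga/\xi)$.

Equation \eqref{err} holds for $\hat\nu$ on each $\Delta_{z'}\subset\cB_K$. For the other $z'$ we use $\|\hat\nu_t\|_{z'}\le C$. Gronwall's lemma for $\sum_{z'}e^{-|z'|}\|\hat\nu_t\|_{z'}$, followed by \eqref{norms}, gives
\begin{equation}\label{b1}
\sup_{t\le T}\ \sup_{\cB_{\ell+1}}|\hat W_t-w_t|\le C_{T}\big(\xi+\ga/\xi+\delta+e^{-K/2}\big).
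\end{equation}

{\em The densities relax.}
For $D\subset\cB_{\ell+1}$, the drift of $\hat v_{D,t}$ is $Q(\hat v_{D,t}-\bar\rho)$ plus a vector in $\cZ$ of size at most $C\sup_D|a_\ga\hat W_t-p|$. Use Duhamel's formula on $[T/2,T]$ and integrate the martingale term by parts. With $C$ independent of $T$,
\begin{equation}\label{b2}
|\hat v_{D,T}-\bar\rho|\le C\Big(e^{-cT}+\sup_{T/2\le t\le T}\ \sup_D|\hat W_t-p|+\delta+\frac1N\Big).
\end{equation}

{\em Few sites are marked.}
A site in $D$ is marked at rate at most $C\max_{D'}Y_{D'}$, the maximum being over the cubes within distance $R$ of $D$. Hence, for $D\subset\cB_K$,
\[
Y_D(t)\le\delta+C\int_0^t\max_{D'}Y_{D'}(s)\,ds .
\]
If $D$ is within distance $R$ of $\cB_{\ell+1}$ and $K$ is large, this can be iterated $j=\lfloor K/(2R+2)\rfloor$ times. Since $Y\le1$, we get $Y_D(T)\le\delta e^{CT}+(CT)^j/j!$. Thus, for $t\le T$,
\begin{equation}\label{b3}
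\sup_{\cB_{\ell+1}}|W_t-\hat W_t|+\max_{D\subset\cB_{\ell+1}}|v_{D,t}-\hat v_{D,t}|\le C\Big(\delta e^{CT}+\frac{(CT)^j}{j!}\Big).
\end{equation}

{\em Choice of the parameters.}
Suppose that $0$ is good at time $0$. Then $w$ satisfies \eqref{invasion}, whatever the configuration outside $\cB_\ell$. Let $\Theta$ be the sum of $\delta$, $1/N$ and the right sides of \eqref{b1} and \eqref{b3}. We have shown that
\[
\sup_{t\le T}\ \sup_{\Delta_0}|W_t-p|\le\frac{\eps_1}2+\Theta,\qquad\max_{D\subset\cB_{\ell+1}}|v_{D,T}-\bar\rho|\le Ce^{\alpha d(\ell+1)-cT}+C\Theta .
\]
First choose $T$ so that the exponential term is at most $\eps/2$. Then take $K$ large, $\xi$ and $\delta$ small, and finally $\ga$ small, so that $\Theta\le\eps_1/2$ and $C\Theta\le\eps/2$.\qed

\section{Proof of Theorem \ref{T2}}\label{s8}

We use two known facts, both for $\eta$ small.
\begin{itemize}
\item A $\{0,1\}$-valued field on $\Z^d$ with a fixed finite range of dependence, whose variables equal $1$ with probability at least $1-\eta$, dominates an independent field of density $1-C\eta^{c}$. The constants depend only on $d$ and the range \cite[Theorem 1.3]{LSS}.
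\item In independent oriented site percolation in dimension $1+1$, with sites closed with probability $\eta$, the cluster of the origin is finite with probability at most $C\eta^c$ \cite[Theorem 4.1]{D}.
\end{itemize}

Fix $t_1\ge0$. Call $(z,j)\in\Z^d\times\{0,1,\dots\}$ {\em open} if $\cG_z$ occurs for the process restarted at time $t_1+jT$. Given the past up to that time, the field at level $j$ has range of dependence at most $2K$ in each coordinate. Apply the first fact to successive levels. It follows that, given $U_{t_1}$, the whole field dominates an independent one in which sites are closed with probability $\eta=Ce^{-cN}$.

Fix $z$ and $j$. Let $S_j$ be the set of points $z_0$ for which there is a path of open sites
\[
(z_0,0),(z_1,1),\dots,(z_j,j),\qquad z_j=z,\quad z_{i+1}-z_i\in\{0,\mathsf e\}.
\]
If $S_j$ contains a point which is good at time $t_1$, then Lemma \ref{block}, applied along the path, gives $|W_t-p|\le\eps_1$ on $\Delta_z$ for $jT\le t-t_1\le(j+1)T$. Given $U_{t_1}$, the existence of such a point is an increasing event. So, for these $t$,
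\begin{equation}\label{perc}
P\Big[\sup_{\Delta_z}|W_t-p|>\eps_1\Big]\le P\big[\text{no point of $\tilde S_j$ is good at time }t_1\big],
\end{equation}
where $\tilde S_j$ is defined from the independent field and is independent of $U_{t_1}$. Reversing the paths, we see that $|\tilde S_j|$ has the law of the size of the $j$-th generation of an oriented percolation cluster. Let $\eta'$ be the probability that this cluster is finite. By the second fact, $0<\eta'\le Ce^{-cN}$.

\medskip
\noindent{\bf Proof of (a).}
Choose $t_1$ so that $\sup_r|u_t|\le\eps/2$ for $t\ge t_1$. By Theorem \ref{T1}, each point is good at time $t_1$ with probability at least $1-Ce^{-cN}$. By independence, the right side of \eqref{perc} is at most $P[\tilde S_j=\emptyset]+Ce^{-cN}\le\eta'+Ce^{-cN}$. Thus \eqref{conf} holds on $[t_1,\infty)$. Lemmas \ref{finite} and \ref{rate} give
\begin{equation}\label{all}
\sup_{t\ge0}\tn{\nu_t}_n\le C\sqrt{n/N},\qquad n\ge2,
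\end{equation}
and Lemma \ref{dens}(i) gives \eqref{goal} for all $t$.\qed

\medskip
\noindent{\bf Proof of (b).}
Take $t_1=0$. For $\ga$ small there are configurations in $z+\cB_\ell$ which make $z$ good. As $\inf\rho_0>0$, each point is therefore good at time $0$ with probability at least some $\tau_\ga>0$. These events are independent for points whose first coordinates differ by at least $2\ell$. For every $n$, the right side of \eqref{perc} is thus at most
\[
\eta'+P[1\le|\tilde S_j|\le n]+(1-\tau_\ga)^{n/(2\ell)} .
\]
A nonempty generation with at most $n$ sites is the last one with probability at least $\eta^{2n}$. Hence $\sum_jP[1\le|\tilde S_j|\le n]\le\eta^{-2n}$, and the middle term tends to $0$ as $j\to\infty$. Taking first $n$ and then $j$ large, the bound becomes at most $3\eta'$, uniformly in $z$.

So \eqref{conf} holds for the solution $\rho\equiv\bar\rho$ after some time $t'_\ga$, with constants independent of $\ga$. By Lemma \ref{rate}, $\tn{X_t-\bar\rho}_n\le C\sqrt{n/N}$ for $t\ge t_\ga'+N$. Lemma \ref{dens}(ii) gives the claim with $t_\ga=t'_\ga+2N$.\qed

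\medskip
\noindent{\bf Proof of (c).}
Let $\rho_0$ be sustaining. Then $\rho_t$ is uniformly Lipschitz on bounded time intervals and uniformly close to a constant for large $t$. So its lattice averages over $D$ converge to its mean over $D$, uniformly in $t$ and $D\in\pi_\xi$. Now \eqref{unif} follows from (a).

Conversely, assume \eqref{unif}. By (b) and the triangle inequality, for each small $\ga$,
\[
\limsup_{t\to\infty}\ \sup_{D\in\pi_\xi}\Big|\xi^{-d}\int_D\rho_t-\bar\rho\Big|\le\sup_{t,D}E\Big|v_{D,t}-\xi^{-d}\int_D\rho_t\Big|+C_\xi\,\ga^{d/2}.
\]
Letting $\ga\to0$ shows that the left side is zero for every $\xi$. Since $J$ is Lipschitz with compact support, $w_t\to p$ uniformly. By \eqref{two}, $\rho_0$ is sustaining.\qed

\section{Extensions}\label{s9}

In this section $\Om=\R^d$.

\subsection{Stationary measures}

\begin{coro}
Assume \eqref{H}. For $\ga$ small there is a translation invariant stationary measure under which \eqref{goal} holds with $\bar\rho$ in place of $\rho_{\La,t}$. In particular it has $P[U(0)=k]=p+O(\ga^{d/2})$. If instead $\la<k$, every translation invariant stationary measure has $P[U(0)=k]=0$.
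\end{coro}

\noindent{\bf Proof.}
Start from $\rho_0\equiv\bar\rho$ and take a weak limit point of the time averages of the law. It is stationary because the process is Feller. The event in \eqref{goal} involves finitely many sites, so the bound passes to the limit. For the second claim, stationarity of $E[U(0)]$ gives
\[
0=\la\sum_yJ_\ga(0,y)P[U(0)<k,\,U(y)=k]-kP[U(0)=k]\le(\la-k)P[U(0)=k].
\]
Since $\la<k$, the last probability vanishes.\qed

\medskip
For $k=2$ the threshold for such an active stationary measure is thus $\la=2$ in the limit $\ga\to0$. For $k=1$ much finer results are in \cite{BDS}.

\subsection{Fluctuations at large times}

For $G\in C_c^\infty(\R^d;\R^{k+1})$ let $G_t=e^{t\cL^*}G$, where $\cL^*G=Q^{T}G+(J*(G\cdot b))\,e_k$. With indices taken modulo $k+1$, put
\begin{equation}\label{var}
\Sigma(G)=p\sum_{i=0}^k\int_0^\infty dt\int\big(G_t(r,i+1)-G_t(r,i)\big)^2dr .
\end{equation}
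This is finite by Lemma \ref{linear}, as $e_{i+1}-e_i\in\cZ$. It is positive unless $G(r,i)$ is independent of $i$. The next result complements the bounded time fluctuations of \cite{AJX}.

\begin{thm}\label{T4}
Assume \eqref{H} and let $\rho_0$ be sustaining. Let $t=t(\ga)\to\infty$ at any speed as $\ga\to0$. Then $\sqrt N\langle\mu_t-\rho_t,G\rangle$ converges in law to a centered Gaussian variable of variance $\Sigma(G)$.
\end{thm}

\noindent{\bf Proof.}
Since $\|\zeta\|_z\le C/N$, we may replace $\mu_t-\rho_t$ by $\nu_t$. Fix $T$ and pair \eqref{duh}, for $t_1=t-T$, with $\sqrt NG$. By \eqref{semi} and \eqref{all}, the first term is at most $Ce^{-cT}$ in $L^1$. Since $W-p=J*\nu(k)+J*q$, \eqref{NR} and \eqref{all} give
\[
\sqrt N\,E\|\mathcal N_s+\mathcal R_s\|_z\le C\big(N^{-1/2}+\sup_r|u_s|\big).
\]
So the second term tends to $0$. The third is $\sqrt N\int_{t-T}^t\langle dM_s,G_{t-s}\rangle$. It is the final value of a martingale with jumps $O(N^{-1/2})$ and bracket
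\[
\int_{t-T}^t\Big[\la a_\ga\sum_{i<k}\big\langle\mu_s(i),W_s(\nabla_iG_{t-s})^2\big\rangle+\big\langle\mu_s(k),(\nabla_kG_{t-s})^2\big\rangle\Big]ds,
\]
where $\nabla_iG=G(\cdot,i+1)-G(\cdot,i)$. The functions $G_s$, $s\le T$, and their derivatives decay exponentially in $r$. By \eqref{all}, $\tn{\mu_s-\bar\rho}_2\to0$ uniformly for $s\in[t-T,t]$. Hence the bracket converges in probability to \eqref{var} with the time integral restricted to $[0,T]$. The same holds for its values at intermediate times, with the corresponding part of the integral. Apply the martingale central limit theorem and let $T\to\infty$.\qed

\subsection{The remaining range of parameters}

The inequality $\la>2k-1$ was used only to obtain $\theta<1$ in Lemma \ref{coupling}. The results stated under \eqref{H} therefore hold, with $m=1$, whenever $\la>k$ and $\theta<1$. We do not know whether \eqref{invasion} holds for all $\la>k$ when $k\ge3$. It is the only missing step, since Sections \ref{s7} and \ref{s8} use \eqref{H} only through Theorem \ref{T3}(a).

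\appendix
\section{Two analytic lemmas}

\noindent{\bf Proof of Lemma \ref{poinc}.}
By the triangle inequality, replacing $J$ by $J*J$ increases $\cD(g)$ at most by a constant factor. The function $J*J$ is continuous and equals $\int J^2>0$ at the origin. Choose $\xi$ so that $(J*J)(r-r')\ge c$ when $r$ and $r'$ lie in the same cube or in adjacent cubes of $\pi_\xi$.

Let $D_z=\xi(z+[0,1)^d)$, let $g_z$ be the mean of $g$ on $D_z$, and let $\phi_z=e^{-\alpha\xi|z|}$. Since $\phi$ is comparable to $\phi_z$ on $D_z$,
\[
\sum_z\phi_z\int_{D_z}|g-g_z|+\sum_{|y-y'|=1}\phi_y|g_y-g_{y'}|\le C\cD(g).
\]
Join each $z$ to $0$ by a nearest neighbor path of length $|z|$, and bound $|g_z-g_0|$ by the sum of the absolute increments along it. If the path visits $y$, then $|z|=|y|+|z-y|$, so $\phi_z=\phi_y\phi_{z-y}$. The total weight of the points $z$ whose path visits $y$ is therefore at most $C\phi_y$. Hence $\sum_z\phi_z|g_z-g_0|\le C\cD(g)$, and we may take $\bar g=g_0$.\qed

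\medskip
\noindent{\bf Proof of Lemma \ref{linear}.}
The operator $\cL$ is the convolution with a compactly supported measure. So the exponential series defines $\mathcal K_t$ and gives
\begin{equation}\label{crude}
\int e^{|r|}|\mathcal K_t|(dr)\le Ce^{Ct}.
\end{equation}
The symbol of $\cL$ is $\hat\cL(\omega)=\la pA+(1-\hat J(\omega))B$, with $1-\hat J(\omega)\in[0,2]$. For each $a\in[0,2]$, the matrix $\la pA+aB$ is the transposed generator of a chain in which $k$ can be reached from every state. Its spectrum on $\cZ$ thus lies in the open left half plane. By compactness of $[0,2]$, $e^{t\hat\cL(\omega)}$ has norm at most $Ce^{-ct}$ on $\cZ$, uniformly in $\omega$. Moreover
\[
e^{t\hat\cL(\omega)}-e^{tQ}=-\hat J(\omega)\int_0^te^{(t-s)\hat\cL(\omega)}Be^{sQ}\,ds .
\]
By Plancherel's theorem, $\mathcal K_t-e^{tQ}\delta_0$, restricted to $\cZ$, has a density of $L^2$ norm at most $Cte^{-ct}$. Use the Cauchy--Schwarz inequality on $\{|r|\le Vt\}$ and \eqref{crude} on the complement. For $\beta\le1/4$ we obtain
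\[
\int e^{2\beta|r|}|\mathcal K_t|(dr)\le C\big(1+t(Vt)^{d/2}\big)e^{(2\beta V-c)t}+Ce^{(C-V/2)t}.
\]
Take $V$ large and then $\beta$ small. Finally, the translate of $\nu$ by $r$ has $\|\cdot\|_z$ norm at most $C\sum_{|z'-z+r|\le2d}\|\nu\|_{z'}$. Integrating against $|\mathcal K_t|(dr)$ gives \eqref{semi}.\qed

\begin{thebibliography}{99}

\bibitem{AJX} J. Amorim, M. Jara, Y. Xiang (2024) {\it Quantitative hydrodynamics for a generalized contact model}. Preprint.

\bibitem{BDS} M. Bramson, R. Durrett, G. Swindle (1989) {\it Statistical mechanics of crabgrass}. Ann. Probab. {\bf 17} 444--481.

\bibitem{CC} S. Chan-Ashing, Q. Cormier (2026) {\it Metastable confinement of particle systems near linearly stable McKean--Vlasov equilibria}. arXiv:2610.13655.

\bibitem{CDLP} L. Chariker, A. De Masi, J. L. Lebowitz, E. Presutti (2022) {\it Scaling limit of a generalized contact process}. arXiv:2205.06423.

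\bibitem{CL} L. Chariker, J. L. Lebowitz (2022) {\it Time evolution of a mean-field generalized contact process}. J. Stat. Mech. 023502; arXiv:2108.00264.

\bibitem{CH} A. Cohen, E. Huffman (2025) {\it Uniform-in-time convergence rates to a nonlinear Markov chain for mean-field interacting jump processes}. arXiv:2502.20262.

\bibitem{DT} F. Delarue, A. Tse (2025) {\it Uniform in time weak propagation of chaos on the torus}. Ann. Inst. Henri Poincar\'e Probab. Stat. {\bf 61}.

\bibitem{D} R. Durrett (1995) {\it Ten lectures on particle systems}. Lecture Notes in Mathematics {\bf 1608}, Springer, 97--201.

\bibitem{DN} R. Durrett, C. Neuhauser (1994) {\it Particle systems and reaction-diffusion equations}. Ann. Probab. {\bf 22} 289--333.

\bibitem{FM} B. Fernandez, S. M\'el\'eard (1997) {\it A Hilbertian approach for fluctuations on the McKean--Vlasov model}. Stochastic Process. Appl. {\bf 71} 33--53.

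\bibitem{LSS} T. M. Liggett, R. H. Schonmann, A. M. Stacey (1997) {\it Domination by product measures}. Ann. Probab. {\bf 25} 71--95.

\bibitem{LM} E. L\"ocherbach, P. Monmarch\'e (2022) {\it Metastability for systems of interacting neurons}. Ann. Inst. Henri Poincar\'e Probab. Stat. {\bf 58} 343--378.

\end{thebibliography}

\end{document}
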